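# Convergence Conditions for the Secant Method from the Secant Equation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give semilocal convergence conditions for the Secant method in a Banach space when the divided difference satisfies the secant equation and the domain contains a suitable ball. A weighted graph that bounds all distances between iterates takes the place of the majorizing sequence. The resulting criterion holds whenever the usual majorizing sequence is increasing and convergent. It also holds, with no differentiability assumption and no Lipschitz constant $\ell$, if $\ell_0c+2\sqrt{5\ell_0\eta/3}\le1$. Here $\ell_0$ is the center–Lipschitz constant, $c$ bounds the distance between the starting points, and $\eta$ bounds the first step. The number $5/3$ cannot be lowered to $1.52$, and the statement is false without the secant equation. Under the center–Lipschitz condition alone, our criterion is necessary and sufficient, with attained error bounds, over the class of spaces with the 3.2 intersection property. For real scalar equations with $\ell_0\le\ell\le8\ell_0$, the exact condition is $\ell_0c+2\sqrt{\ell_0\eta}\le1$.

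## 1 Introduction

Let $\mathcal X,\mathcal Y$ be real Banach spaces, $\mathcal D\subseteq\mathcal X$ a convex set, and $F:\mathcal D\to\mathcal Y$. Our problem is to approximate a locally unique solution $x^\star$ of
$$F(x)=0.\tag{1.1}$$
Integral equations and discretized boundary value problems lead to (1.1), often with a derivative that is costly or does not exist. One then uses the Secant method
$$x_{n+1}=x_n-\delta F(x_{n-1},x_n)^{-1}F(x_n)\qquad(n\ge0),\tag{1.2}$$
where $\delta F(x,y)\in\mathcal L(\mathcal X,\mathcal Y)$.

Put $A=\delta F(x_{-1},x_0)$, and let $\|x_0-x_{-1}\|\le c$ and $\|A^{-1}F(x_0)\|\le\eta$. Under the Lipschitz–type condition
$$\|A^{-1}(\delta F(x,y)-F'(z))\|\le\ell\,(\|x-z\|+\|y-z\|),\tag{1.3}$$
the classical theory (see Dennis [6] and Potra [13]) gives convergence when
$$\ell c+2\sqrt{\ell\eta}\le1.\tag{1.4}$$
Argyros [1], and Argyros and Hilout [3, Theorem 2.4], reached cases outside (1.4) by also using
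$$\|A^{-1}(\delta F(x,y)-F'(x_0))\|\le\ell_0\,(\|x-x_0\|+\|y-x_0\|).\tag{1.5}$$
Later papers tightened the majorizing sequences [4], [11], or computed $\ell$ on a smaller set [2]. Hernández and Rubio [9] allowed a general modulus of continuity. Newton's method under a center condition alone was studied by Gutiérrez and Hernández [8] and by Dubin [7], whose condition reads $\ell_0\eta\le0.085\ldots$ in our notation.

When $\ell\ge\ell_0$, no theorem can go past
$$\ell_0c+2\sqrt{\ell_0\eta}\le1.\tag{1.6}$$
Indeed, if (1.6) fails, it also fails for some $c'\in[0,c]$ with $\ell_0c'<1$. Then $F(x)=\ell_0x^2-(1-\ell_0c')x+\eta$, with its difference quotient and $x_{-1}=-c'$, $x_0=0$, satisfies (1.3) and (1.5) but has no real zero.

The analysis in [3] asks only that $\delta F$ approximate $F'$. The usual divided differences, including the one in [3, Example 2.7], also satisfy the *secant equation*
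$$\delta F(x,y)(x-y)=F(x)-F(y).\tag{1.7}$$
Assuming (1.7), and that $\mathcal D$ contains a suitable ball, we prove the following.

* A convergence criterion that contains the one in [3], with error bounds at least as tight (Theorem 2.5, Remark 2.9).
* Convergence in every Banach space, without (1.3), if
$$\ell_0c+2\sqrt{\tfrac53\,\ell_0\eta}\le1.\tag{1.8}$$
The constant is within 10% of the best possible (Corollary 2.7). No argument that ignores (1.7) can give this result (Remark 2.10).
* When (1.3) is not assumed, necessity of the criterion and optimality of the error bounds over a class of spaces that includes the real $C(K)$ and $\mathbb R^N$ with the maximum norm (Theorem 2.6).
* Sufficiency of (1.6) itself for scalar equations with $\ell\le8\ell_0$ (Theorem 2.8).

We do not claim an exact criterion over all Banach spaces or, apart from the scalar case, for a fixed finite $\ell$.

The idea of bounding all pairwise distances recursively and realizing the bounds in a supremum norm was used by Bravo and Cominetti [5] for averaged nonexpansive maps. Our extremal examples also use the Fréchet–Kuratowski embedding and McShane's extension formula [12].

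## 2 Semilocal Convergence Analysis of the Secant Method

Throughout, $\ell_0>0$, $\eta>0$ and $c\ge0$ satisfy (1.6), and $0<\ell\le\infty$. Set
$$\theta=1-\ell_0c,\quad \mu=\frac\theta{\ell_0},\quad h=\frac{\ell_0\eta}{\theta^2},\quad a=\theta h,\quad\kappa=\frac\ell{\ell_0}.$$
Condition (1.6) says that $\theta>0$ and $h\le1/4$, while (1.8) says that $h\le3/20$. Let $r$ be the smaller zero of $f(t)=h-t+t^2$. Open and closed balls are written $U(x,R)$ and $\overline U(x,R)$.

On the convex set $|s-t|\le p\le s+t$, consider
$$W_0(s,t,p)=(s+t)p,\qquad W_1(s,t,p)=s^2+t^2-\tfrac12(s+t-p)^2.$$
Both have non–negative partial derivatives there, and
$$W_0-\tfrac12p^2\le W_1\le W_0,\qquad W_0(0,t,t)=W_1(0,t,t)=t^2.\tag{2.1}$$

**The majorizing graph.** Fix $W\in\{W_0,W_1\}$. At each moment, $d$ denotes the shortest path distance in the graph built so far. Start with vertices $\xi_0,\xi_1,\gamma_0$, an edge $\xi_0\xi_1$ of length $a$, and an edge $\xi_1\gamma_0$ of length $h-a$. Put $t_0=0$. Stage $n=1,2,\dots$ has two steps.

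(i) Record $t_n=d(\xi_0,\xi_n)$, $s_{n-1}=d(\xi_{n-1},\xi_n)$ and $\sigma_n=t_{n-1}+t_n$. Add a vertex $\gamma_n$, joined to each $\gamma_j$, $j<n$, by an edge of length
$$W\big(d(\xi_0,\xi_j),\,d(\xi_0,\xi_n),\,d(\xi_j,\xi_n)\big).$$
If $\ell<\infty$ and $n\ge2$, then also add an edge $\xi_n\gamma_n$ of length $\kappa(s_{n-2}+s_{n-1})s_{n-1}$. Record $\rho_n=d(\xi_n,\gamma_n)$.

(ii) If $\sigma_n\ge1$, stop. Otherwise solve
$$\alpha_j=\sigma_n\min_{i\in\{n-1,n\}}\big(\alpha_i+d(\gamma_i,\xi_j)\big),\qquad j\in\{n-1,n\}.\tag{2.2}$$
Add a vertex $\xi_{n+1}$, joined to $\gamma_j$ by an edge of length $\alpha_j$ for these two values of $j$.

The right side of (2.2) is an order preserving contraction of $[0,\infty)^2$, so the solution is unique. Our convergence criterion is:

**(H)** *The construction never stops, and $\{\xi_n\}$ is a Cauchy sequence in the resulting graph.*

Under (H) we put $t^\star=\sup_n t_n$ and $e_n=\lim_{k\to\infty}d(\xi_n,\xi_k)$.

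Immediately after step (ii) we have $\alpha_j=\sigma_nd(\xi_{n+1},\xi_j)$, so $\alpha_n=\sigma_ns_n$. Taking $i=j\ge1$ in (2.2) gives $\alpha_j\le\sigma_n\rho_j/(1-\sigma_n)$. Hence $\rho_1\le f(a)$ and, for $n\ge1$,
$$s_n\le\frac{\rho_n}{1-\sigma_n},\qquad t_{n+1}\le h+t_n^2+\sigma_ns_n,\qquad\rho_{n+1}\le(\sigma_n+\sigma_{n+1})s_n,\tag{2.3}$$
$$s_{n+1}\le\frac{\sigma_{n+1}}{1-\sigma_{n+1}}\,\rho_n+\sigma_ns_n.\tag{2.4}$$
The last three bounds come from the paths $\xi_0\xi_1\gamma_0\gamma_n\xi_{n+1}$, $\ \xi_{n+1}\gamma_n\gamma_{n+1}$ and $\xi_{n+2}\gamma_n\xi_{n+1}$.

Three lemmas on this graph are needed. The first is a finite test for (H).

**Lemma 2.1.** *Let $\ell$ and $W$ be arbitrary.*

(a) *Suppose that $R,S>0$ satisfy $2R<\sqrt2-1$ and $h+R^2+2RS\le R$, and that for some $n\ge1$*
$$t_{n-1},t_n\le R,\qquad s_n\le S,\qquad\rho_n\le4RS.\tag{2.5}$$
*Then (2.5) holds for all later indices, and (H) holds.*

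(b) *If $h\le3/20$, then (H) holds and $t^\star\le0.207$.*

**Proof.** (a) Put $M_n=\max\{s_n,\rho_n/(4R)\}$ and $\lambda=2R+8R^2/(1-2R)$. Since $2R<\sqrt2-1$, we have $\lambda<1$. By (2.3) and (2.4),
$$t_{n+1}\le R,\qquad\rho_{n+1}\le4Rs_n,\qquad s_{n+1}\le\lambda M_n.$$
So (2.5) persists, $M_{n+1}\le M_n$ and $M_{n+2}\le\lambda M_n$. Thus $\sum s_n<\infty$.

(b) Here $r\le0.1838$, and $b=h/(1-a)$ satisfies $b\le\min\{r,3/17\}$. We have $\sigma_1=a$ and
$$s_1\le\frac{f(a)}{1-a}=b-a=\frac{(r-a)(1-r-a)}{1-a}.$$
Therefore $t_2\le b$, $\sigma_2\le a+b\le0.3265$, and
$$\rho_2\le(2a+b)(b-a)\le\tfrac98b^2\le0.0351,\qquad s_2\le\frac{(2a+r)(r-a)}{1-a}\le0.0401.$$
The last inequality holds because
$$(2a+r)(r-a)+0.0401a\le r^2+\tfrac18(r+0.0401)^2<0.0401.$$
Now (2.3) and (2.4) give in turn
$$\sigma_2s_2\le0.0131,\quad t_3\le0.1943,\quad\sigma_3\le0.3708,\quad\rho_3\le0.028,\quad s_3\le0.034.$$
Part (a) applies with $n=3$, $R=0.207$ and $S=0.034$. $\diamondsuit$

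In a pseudometric space with base point $o$, write
$$w(p,q)=W_1\big(d(o,p),d(o,q),d(p,q)\big).$$
The base point is $\xi_0$ in the graph, and $0$ in a normed space.

**Lemma 2.2.** (a) *The function $w$ satisfies the triangle inequality.*

(b) *Let $\ell=\infty$ and $W=W_1$. Then no step changes a distance between existing vertices, $d(\gamma_j,\gamma_k)=w(\xi_j,\xi_k)$ for all $j,k$, and all edges added in step (ii) have positive length.*

**Proof.** (a) Put $m_{pq}=\frac12(d(o,p)+d(o,q)-d(p,q))\ge0$, so that
$$w(p,q)=d(o,p)^2+d(o,q)^2-2m_{pq}^2.$$
For a third point $z$ with $t=d(o,z)$, we have $m_{pz},m_{zq}\in[0,t]$ and $m_{pz}+m_{zq}\le t+m_{pq}$. Convexity of the square gives $m_{pz}^2+m_{zq}^2\le t^2+m_{pq}^2$, which is the claim.

(b) We use induction. By (a), step (i) creates no shortcut and gives $d(\gamma_j,\gamma_n)=w(\xi_j,\xi_n)$.

Before step (ii), let $\omega=d(\gamma_{n-1},\gamma_n)$. By (2.1), $\omega\le\sigma_ns_{n-1}$. The step lowers any distance by at most $\Delta=\max\{0,\omega-\alpha_{n-1}-\alpha_n\}$. Hence
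$$\alpha_{n-1}+\alpha_n=\sigma_n\big(d(\xi_{n+1},\xi_{n-1})+d(\xi_{n+1},\xi_n)\big)\ge\sigma_n(s_{n-1}-\Delta)\ge\omega-\sigma_n\Delta.$$
So $\Delta\le\sigma_n\Delta$, and $\Delta=0$.

For $n=1$, the solution of (2.2) is $\alpha_0=ah/(1-a)$, $\alpha_1=af(a)/(1-a)$, which is positive. For $n\ge2$, every $d(\gamma_i,\xi_j)$ in (2.2) is positive. If $j\ge2$, this is because both edges at $\xi_j$ have positive length. If $j=1$, it is because $d(\gamma_i,\xi_1)\ge d(\gamma_i,\gamma_0)=t_i^2$. $\diamondsuit$

**Lemma 2.3.** *Let $\ell=\infty$, $W=W_1$ and $h>\sqrt2-\frac54$. Then the construction stops.*

**Proof.** The hypothesis means that $2r>\sqrt2-1$. Suppose that the construction does not stop, so that $t_n<1$ for all $n$. Put $p_{jk}=d(\xi_j,\xi_k)$, $\nu_0=0$, $\nu_1=1$, and $\nu_m=\sqrt2$ for $m\ge2$. The numbers
$$\varepsilon_N=\inf_{N\le j<k}p_{jk}/\nu_{k-j}$$
are non–decreasing and have a finite limit $\varepsilon$.

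By Lemma 2.2,
$$t_{n+1}=\min_{i\in\{n-1,n\}}(h+t_i^2+\sigma_np_{i,n+1}).$$
So $\tau=\liminf t_n$ satisfies $\tau\ge h+\tau^2+2\tau\varepsilon$. This gives first $\tau\ge r$ and then $\tau\ge r+2r\varepsilon$. Since $4r>1/\sqrt2$, we get $2\tau-\varepsilon/\sqrt2\ge2r>\sqrt2-1$. We can therefore choose $N_0\ge2$ and $\bar\varepsilon>\varepsilon$ with
$$q:=2\inf_{n\ge N_0}t_n-\bar\varepsilon/\sqrt2>\sqrt2-1.$$
Put $\lambda=(1+\sqrt2)q>1$.

For $2\le j<k$, the first and last edges of a shortest path give $i\in\{j-2,j-1\}$ and $i'\in\{k-2,k-1\}$ such that
$$p_{jk}=\sigma_{j-1}p_{ij}+w(\xi_i,\xi_{i'})+\sigma_{k-1}p_{i'k}.$$
For every such choice,
$$\nu_{j-i}+\nu_{i'-i}+\nu_{k-i'}\ge(1+\sqrt2)\,\nu_{k-j}.$$
Indeed, for $k=j+1$ the left side is $1+\sqrt2$ if $i=i'$, and at least $3$ otherwise. For $k\ge j+2$, all three subscripts are positive and one is at least $2$.

By (2.1), $w(\xi_i,\xi_{i'})\ge(t_i+t_{i'})p-p^2/2$ for every $p\in[0,p_{ii'}]$. Thus, for $N\ge N_0$ and $0\le\epsilon\le\bar\varepsilon$,
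$$p_{jk}\ge\epsilon\nu_{k-j}\ \ (N\le j<k\le n)\quad\Longrightarrow\quad p_{jk}\ge\lambda\epsilon\nu_{k-j}\ \ (N+2\le j<k\le n).\tag{2.6}$$

Choose $\epsilon_0\in(0,\bar\varepsilon]$ so that the edges at $\xi_N$ and $\xi_{N+1}$ have length at least $\sqrt2\epsilon_0$. The minimum of $p_{jk}/\nu_{k-j}$ over $N\le j<k\le n$ is positive. If it were below $\epsilon_0$, it would be attained with $j\ge N+2$, contrary to (2.6). Hence $\varepsilon_N>0$. But (2.6) gives $\varepsilon_{N+2}\ge\lambda\varepsilon_N$ for all $N\ge N_0$, contradicting $\varepsilon<\infty$. $\diamondsuit$

We now specify the equations to be studied.

**Definition 2.4.** *A triplet $(F,x_{-1},x_0)$, together with a map $\delta F:\mathcal D\times\mathcal D\to\mathcal L(\mathcal X,\mathcal Y)$, belongs to the class $\mathcal S(\ell,\ell_0,\eta,c)$ if:*

($c_1$) *the secant equation (1.7) holds on $\mathcal D$;*

($c_2$) *$x_{-1},x_0\in\mathcal D$, $\|x_0-x_{-1}\|\le c$, $A$ has a bounded inverse, and $\|A^{-1}F(x_0)\|\le\eta$;*

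($c_3$) *(1.5) holds on $\mathcal D$, with $F'(x_0)$ read as $\delta F(x_0,x_0)$;*

($c_4$) *if $\ell<\infty$, then (1.3) holds on $\mathcal D$, with $F'(z)$ read as $\delta F(z,z)$.*

For $\ell<\infty$, these conditions make $\delta F(z,z)$ the derivative of $F$ at $z$. The restriction $\eta\le c$ of [3] is not imposed.

A space has the *3.2 intersection property* if any three pairwise intersecting closed balls have a common point. The real spaces $C(K)$ and $L^1$, and the space of bounded real functions on a set, have this property [10].

Our semilocal convergence theorem is the following.

**Theorem 2.5.** *Let $(F,x_{-1},x_0)\in\mathcal S(\ell,\ell_0,\eta,c)$. Take $W=W_0$ or, if $\mathcal X$ has the 3.2 intersection property, either of $W_0,W_1$. Assume (H) and $\overline U(x_0,\mu t^\star)\subseteq\mathcal D$.*

*Then the iterates $x_n$ $(n\ge0)$ are well defined, remain in this ball, and converge to a solution $x^\star\in\overline U(x_0,\mu r)$ of (1.1). Moreover,*
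$$\|x_j-x_k\|\le\mu\,d(\xi_j,\xi_k),\qquad\|x_n-x^\star\|\le\mu e_n.\tag{2.7}$$
*There is no other solution in $\mathcal D\cap U(x_0,\mu(1-r))$. If $\ell<\infty$ and $h<1/4$, the R–order of convergence is at least $(1+\sqrt5)/2$.*

**Proof.** Let $B=\delta F(x_0,x_0)$. By ($c_3$), $\|I-A^{-1}B\|\le1-\theta$. So $B$ is invertible, $\|B^{-1}A\|\le1/\theta$, and $\|B^{-1}A-I\|\le(1-\theta)/\theta$. For $x=x_0+\mu u$ and $y=x_0+\mu v$, put
$$G(u)=u-\mu^{-1}B^{-1}F(x),\qquad E(u,v)=I-B^{-1}\delta F(x,y).$$
Then
$$E(u,v)(u-v)=G(u)-G(v),\qquad\|E(u,v)\|\le\|u\|+\|v\|,\tag{2.8}$$
and, if $\ell<\infty$,
$$\|E(u,v)-G'(z)\|\le\kappa(\|u-z\|+\|v-z\|).\tag{2.9}$$
Write $u_n=(x_n-x_0)/\mu$ and $E_n=E(u_{n-1},u_n)$. The method becomes
$$(I-E_n)(u_{n+1}-u_n)=G(u_n)-u_n.$$

We claim that the map $\xi_j\mapsto u_j$, $\gamma_j\mapsto G(u_j)$ is defined at each step and does not increase distances. It suffices to check each new edge. The two initial edges are covered by $u_0=0$, $\|u_1\|\le a$ and $G(0)=B^{-1}Au_1$.

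Consider step (i). By (2.8), $\|G(u)-G(v)\|\le W_0(\|u\|,\|v\|,\|u-v\|)$. If $\mathcal X$ has the intersection property, put $m=\frac12(\|u\|+\|v\|-\|u-v\|)$ and take a common point $z$ of
$$\overline U(0,m),\qquad\overline U(u,\|u\|-m),\qquad\overline U(v,\|v\|-m).$$
Applying (2.8) to $(u,z)$ and $(z,v)$ gives
$$\|G(u)-G(v)\|\le\|u\|^2+\|v\|^2-2m^2=W_1(\|u\|,\|v\|,\|u-v\|).$$
Monotonicity of $W$ now settles the edges $\gamma_j\gamma_n$. If the edge $\xi_n\gamma_n$ is present, put $v=u_n-u_{n-1}$. By (2.9),
$$\|G(u_n)-u_n\|=\Big\|\int_0^1\big(G'(u_{n-1}+tv)-E_{n-1}\big)v\,dt\Big\|\le\kappa\big(\|u_{n-1}-u_{n-2}\|+\|v\|\big)\|v\|,\tag{2.10}$$
which settles that edge.

In step (ii) we have $\|E_n\|\le\sigma_n<1$, so $u_{n+1}$ is defined. The identity
$$u_{n+1}-G(u_j)=E_n(u_{n+1}-u_j)\tag{2.11}$$
holds for $j=n$ by definition of the method, and for $j=n-1$ by the secant equation. Hence $\beta_j=\|u_{n+1}-G(u_j)\|$ satisfies
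$$\beta_j\le\sigma_n\min_{i\in\{n-1,n\}}\big(\beta_i+d(\gamma_i,\xi_j)\big).$$
Iterating the order preserving contraction in (2.2) gives $\beta_j\le\alpha_j$. In particular $\|u_{n+1}\|\le t_{n+1}$, so $x_{n+1}\in\mathcal D$. The claim follows.

By (H), $u_n$ converges to some $u^\star$, and (2.7) holds. Since $G$ is continuous and $\|G(u_n)-u_n\|\le2\|u_{n+1}-u_n\|$, we get $G(u^\star)=u^\star$. From $\sigma_n<1$ we obtain $\|u^\star\|\le1/2$, and (2.8) gives $\|u^\star\|\le h+\|u^\star\|^2$. Hence $\|u^\star\|\le r$.

Any fixed point $v$ satisfies $\|v-u^\star\|\le(\|v\|+r)\|v-u^\star\|$, which proves the uniqueness assertion.

Finally, let $\ell<\infty$ and $h<1/4$. Then $\limsup\|E_n\|\le2r<1$. By (2.10), the numbers $\epsilon_n=\|u_{n+1}-u_n\|$ satisfy $\epsilon_{n+1}\le C(\epsilon_{n-1}+\epsilon_n)\epsilon_n$ for some $C$. Eventually $\epsilon_{n+1}\le\epsilon_n/2$ and $\epsilon_{n+1}\le2C\epsilon_{n-1}\epsilon_n$. This Fibonacci recurrence gives the stated order. $\diamondsuit$

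The next result is a converse.

**Theorem 2.6.** *Build the graph with $\ell=\infty$ and $W=W_1$.*

(a) *There is a triplet in $\mathcal S(\infty,\ell_0,\eta,c)$, with $\mathcal D=\mathcal X=\mathcal Y$ the space of bounded real functions on a finite or countable set, such that*
$$\|x_j-x_k\|=\mu\,d(\xi_j,\xi_k)\tag{2.12}$$
*for all vertices $\xi_j,\xi_k$. If the construction stops at stage $N$, then $\delta F(x_{N-1},x_N)$ is singular.*

*Consequently, (H) is necessary and sufficient for convergence throughout $\mathcal S(\infty,\ell_0,\eta,c)$, over spaces with the 3.2 intersection property and sufficiently large domains. When (H) holds, the bounds (2.7) are attained.*

(b) *Suppose that stage $N$ is reached, and let $\ell_0'>\ell_0$. Then (2.12) for $j,k\le N$, and the singularity if the construction stops at $N$, also occur for a triplet in $\mathcal S(\ell',\ell_0',\eta,c)$ with some $\ell'<\infty$. Here $F$ is a $C^\infty$ map on an arbitrarily large ball of a finite–dimensional space with the maximum norm.*

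**Proof.** (a) We use Lemma 2.2 throughout.

*The points.* Attach a vertex $\xi_{-1}$ to $\xi_0$ by an edge of length $\bar c=(1-\theta)/\theta$. Let $\mathcal X$ be the space of bounded functions on the vertex set. The formula
$$(Jp)(z)=d(p,z)-d(\xi_0,z)$$
defines a distance preserving map into $\mathcal X$, with $J\xi_0=0$. Put $u_n=J\xi_n$ and $g_n=J\gamma_n$. The points $u_n$, $n\ge0$, are distinct.

Let $\Pi$ replace the coordinate $v(\xi_1)$ by $v(\xi_0)$ and keep all other coordinates. It is a projection of norm one onto $\mathcal X_0=\{v:v(\xi_1)=v(\xi_0)\}$. For each vertex $p\ne\xi_{-1},\xi_0$, we have $Jp(\xi_1)-Jp(\xi_0)=-2a$. Thus differences of such points $Jp$ lie in $\mathcal X_0$.

Listing the coordinates $\xi_{-1},\xi_0,\xi_1$ first, we have
$$g_0=(h,h,h-2a,-h,-h,\dots),\qquad u_1=(a,a,-a,-a,-a,\dots).$$
Therefore
$$u_1=g_0-(1-\theta)\Pi g_0.\tag{2.13}$$

*The operator.* Put $g_{-1}=g_0-\bar c\,\Pi u_{-1}$. For $k\ge0$,
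$$\|g_{-1}-g_k\|\le\bar c^2+t_k^2=w(u_{-1},u_k).$$
So $\|g_j-g_k\|\le w(u_j,u_k)$ for all $j,k\ge-1$. Define
$$\widehat G(u)(z)=\inf_{n\ge-1}\big(g_n(z)+w(u,u_n)\big),\qquad G=g_0+\Pi(\widehat G-g_0).$$
By the triangle inequality for $w$, we have $G(u_n)=g_n$ and
$$\|G(u)-G(v)\|\le w(u,v)\le(\|u\|+\|v\|)\|u-v\|.$$

*The divided difference.* Put $E(u,u)=0$. For $u\ne v$, the Hahn–Banach theorem gives an operator $E(u,v)$ of rank at most one, with range in $\mathcal X_0$, that satisfies (2.8). We change $E$ only at the pairs $(u_{n-1},u_n)$. First set $E(u_{-1},u_0)=-\bar c\,\Pi$, which satisfies (2.8).

Let stage $n\ge1$ be completed. Modulo constants, the 1–Lipschitz functions on $\{\xi_{n-1},\xi_n,\xi_{n+1}\}$ form a polygon. At a vertex of this polygon, two of the three constraints are equalities, and they share a point $\xi_i$. If the two increments from $\xi_i$ have the same sign, the function is $\pm d(\cdot,\xi_i)$. Otherwise $\xi_i$ lies between the other two points, and the function is the distance to one of them.

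For each coordinate $z$, the function
$$\xi_{n-1}\mapsto g_{n-1}(z),\qquad\xi_n\mapsto g_n(z),\qquad\xi_{n+1}\mapsto u_{n+1}(z)$$
is $\sigma_n$–Lipschitz, since $d(\gamma_{n-1},\gamma_n)\le\sigma_ns_{n-1}$ and $\alpha_j=\sigma_nd(\xi_{n+1},\xi_j)$. Up to a constant it therefore equals $\sum_{i=n-1}^{n+1}b_i(z)d(\cdot,\xi_i)$, with $\sum_i|b_i(z)|\le\sigma_n$. Put
$$(L_nv)(z)=\sum_{i=n-1}^{n+1}b_i(z)v(\xi_i),\qquad E(u_{n-1},u_n)=\Pi L_n.$$
This operator has norm at most $\sigma_n$ and satisfies (2.11) for both values of $j$. Subtracting the two identities gives (2.8).

If the construction stops at stage $N$, append one coordinate. On it, let $\Pi$ act as the identity, and let $G$, the points $u_n$ and all the operators $E$ vanish, except that $E(u_{N-1},u_N)$ acts as the identity. Since $\sigma_N\ge1$, (2.8) still holds, and $I-E(u_{N-1},u_N)$ is singular.

*Verification.* Set
$$F(\mu u)=\mu(u-G(u)),\qquad\delta F(\mu u,\mu v)=I-E(u,v),\qquad x_n=\mu u_n.$$
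Then $\|x_{-1}\|=c$, $A=I+\bar c\,\Pi$ and $A^{-1}=I-(1-\theta)\Pi$. Every $E(u,v)$ has range in $\mathcal X_0$, so $A^{-1}E(u,v)=\theta E(u,v)$. This gives ($c_3$). By (2.13), $-A^{-1}F(x_0)=x_1$, whose norm is $\mu a=\eta$. By (2.11), the later $x_n$ are the Secant iterates.

(b) Use the finite graph obtained after step (i) of stage $N$, and let $\epsilon>0$ be small. Apply $t\mapsto\operatorname{sign}(t)\max\{|t|-4\epsilon^2,0\}$ to each coordinate of $G-g_0$. Then convolve with a smooth probability density supported in $\overline U(0,\epsilon^2)$.

The result is a smooth map into $\mathcal X_0$ that vanishes on $\overline U(0,\epsilon)$. Elsewhere its derivative has norm at most $2(\|u\|+\epsilon^2)\le2(1+\epsilon)\|u\|$. Its values at the nonzero points $u_n$ have changed by $O(\epsilon^2)$. Restore them with fixed bump functions whose supports are disjoint and avoid $0$, and add $g_0$. We obtain a smooth $G$ with
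$$G(u_n)=g_n,\qquad\|G'(u)\|\le2(1+O(\epsilon))\|u\|.$$

Keep the operators $E(u_{n-1},u_n)$, $0\le n\le N$. At all other pairs put $E(u,v)=\int_0^1G'(v+t(u-v))\,dt$. For small $\epsilon$, ($c_3$) holds with $\ell_0'$. On a bounded ball $G'$ is Lipschitz, and $E$ differs from its integral mean only at finitely many off–diagonal pairs. So ($c_4$) holds with a finite constant. $\diamondsuit$

**Corollary 2.7.** *Let $\mathcal X,\mathcal Y$ be arbitrary and $\ell\le\infty$. If (1.8) holds, then the conclusions of Theorem 2.5 hold for every triplet in $\mathcal S(\ell,\ell_0,\eta,c)$ with $\overline U(x_0,0.207\mu)\subseteq\mathcal D$.*

*For every $c<1/\ell_0$, this statement becomes false when $5/3$ in (1.8) is replaced by $1.52$, even for smooth finite–dimensional equations with some finite $\ell$.*

**Proof.** The first assertion follows from Lemma 2.1(b) and Theorem 2.5. For the second, choose $\eta$ so that $h=1/6.08$, which exceeds $\sqrt2-5/4$. Apply Lemma 2.3 and Theorem 2.6(b) with a slightly smaller center–Lipschitz constant. $\diamondsuit$

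On the real line, the necessary condition (1.6) is sufficient for a whole range of ratios $\ell/\ell_0$.

**Theorem 2.8.** *Let $\mathcal X=\mathcal Y=\mathbb R$ and $\ell\le8\ell_0$, and assume (1.6). Let $(F,x_{-1},x_0)\in\mathcal S(\ell,\ell_0,\eta,c)$ with $\overline U(x_0,\mu r)\subseteq\mathcal D$. Then the iterates $x_n$ $(n\ge0)$ are well defined, remain in $\overline U(x_0,\mu r)$, and converge to the only solution of (1.1) in this interval.*

**Proof.** Keep the notation from the proof of Theorem 2.5. Put $\Phi(u)=u-G(u)$, and let $[u,v]$ be its divided difference. By (2.8) and (2.9),
$$|[u,v]-1|\le|u|+|v|,\qquad|[u,v]-[v,z]|\le8|u-z|.\tag{2.14}$$
Thus $\Phi$ is strictly increasing on $[-r,r]$. The case $\Phi(0)=0$ is trivial, and by symmetry we may assume that $\Phi(0)=-h_0<0$. Since $\Phi\ge-f$ on $[0,r]$, there is a zero $u^\star\in(0,r]$, and $h_0\le u^\star+u^{\star2}$. Also $u_1=(B/A)h_0$, so
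$$0<u_1\le\min\{\theta h,\,(2-\theta)h_0\}.\tag{2.15}$$

We have $u_{n+1}=u_j-\Phi(u_j)/[u_{n-1},u_n]$ for both $j=n-1$ and $j=n$. So the new iterate lies, from each of the two old ones, in the direction of $u^\star$. If both old ones belong to $[0,u^\star)$, then
$$u_{n+1}\le u_n+\frac{f(u_n)}{1-u_{n-1}-u_n}=r-\frac{(r-u_{n-1})(r-u_n)}{1-u_{n-1}-u_n}<r.\tag{2.16}$$
If $u^\star=1/2$, the iterates therefore increase and stay below $u^\star$. Their limit is $u^\star$, because $|\Phi(u_n)|\le2|u_{n+1}-u_n|$.

Assume now that $y=\frac12-u^\star>0$, and put $z_n=(u_n-u^\star)/y$. For points of $[0,r]$ below $1/2$, the identity
$$z_{n+1}=z_n\Big(1-\frac{[u_n,u^\star]}{[u_{n-1},u_n]}\Big)$$
and (2.14) give
$$|z_{n+1}|\le\frac{8|z_{n-1}z_n|}{2-z_{n-1}-z_n},\tag{2.17}$$
$$|z_{n+1}|\le\frac{8|z_{n-1}z_n|}{2-z_n+8|z_{n-1}|}\qquad\text{if }z_nz_{n+1}>0.\tag{2.18}$$

Suppose that $z_{n-1}=-\alpha<0$ and $z_n=-\beta<0$. Then (2.16) and $f(u)\le(\frac12-u)^2$ give $z_{n+1}\le(1-\alpha\beta)/(2+\alpha+\beta)$. If $z_{n+1}>0$, we combine this with (2.17) and put $g=\sqrt{\alpha\beta}$ to obtain
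$$z_{n+1}\le\min\Big\{\frac{4g^2}{1+g},\,\frac{1-g}2\Big\}\le\frac13.\tag{2.19}$$

*An invariant interval.* Put
$$\bar u=u^\star+\frac y3\ \text{ if }u^\star\ge\frac15,\qquad\bar u=\sqrt{\frac{u^\star+u^{\star2}}3}\ \text{ if }u^\star<\frac15.$$
Then $u^\star<\bar u<1/2$. We show that $0\le u_n\le\min\{r,\bar u\}$ for all $n\ge0$. For $n=1$ this follows from (2.15), which gives $u_1\le h\le1/4$ and $u_1^2\le h_0/4$. If $u^\star$ lies between $u_{n-1}$ and $u_n$, then so does $u_{n+1}$. Two cases remain.

Suppose that both points are below $u^\star$. Then $u_{n-1}<u_n<u_{n+1}<r$. For $u^\star\ge1/5$, (2.19) gives $u_{n+1}\le\bar u$. For $u^\star<1/5$, (2.14) gives
$$u_{n+1}-u^\star\le\frac{(u^\star-u_n)(u^\star+3u_n)}{1-2u_n}\le\frac{u^\star}3.$$
The last step uses $1>5u^\star$ and $2u^{\star2}-8u^\star u_n+9u_n^2\ge0$. In this case $4u^\star/3\le\bar u$, as required.

Suppose that both points are above $u^\star$. Then $u_{n+1}<u_n$. For $u^\star\ge1/5$, (2.17) gives $u_{n+1}\ge u^\star-2y/3\ge0$. For $u^\star<1/5$, we have
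$$\Phi(u_n)\le u_n+u_n^2-3\bar u^2\le u_n(1-u_{n-1}-u_n),$$
so again $u_{n+1}\ge0$.

*Convergence.* Put $P=\limsup\max\{z_n,0\}$ and $Q=\limsup\max\{-z_n,0\}$. On the invariant interval, $[u,v]$ is continuous and bounded away from zero. Thus any subsequential limit of four consecutive $z_n$ lies in $[-Q,P]^4$, is again a piece of a Secant orbit, and obeys (2.17)–(2.19).

If $P>0$, take such a limit ending in $P$. Neither of the two preceding terms is zero. Neither is positive, since it would exceed $P$. So they are $-\alpha,-\beta$ with $0<\alpha,\beta\le Q$, and
$$P\le\frac{8\alpha\beta}{2+\alpha+\beta},\qquad P\le\frac13.\tag{2.20}$$
If $P>Q$, then $Q<1/3$ and $P\le4Q^2/(1+Q)\le Q$, which is impossible. Hence $P\le Q$.

Suppose that $Q>0$, and take a limit ending in $-Q$. By the same reasoning, the two preceding terms lie in $(0,P]$. By (2.18), the later one is at most $\delta=8PQ/(2-P+8Q)$. By (2.17), $Q\le8P\delta/(2-P-\delta)$, that is,
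$$(2-P)^2+16Q(1-P)\le64P^2.$$
Since $P\le1/3$, this gives $Q\le13/32$. Since $Q\ge P$, it also gives $4+12P-79P^2\le0$, so $P>0.3$. On the other hand, (2.18) gives $\beta\le8Q^2/(2+9Q)<0.234$, and then (2.20) gives $P<0.29$. This contradiction shows that $P=Q=0$. $\diamondsuit$

**Remark 2.9.** Let $\ell_0\le\ell<\infty$. The majorizing sequence (2.7) of [3] equals $c+\mu T_n$, where $T_0=0$, $T_1=a$, and the differences $S_n=T_{n+1}-T_n$ satisfy
$$S_1=\frac{\kappa f(a)}{1-a},\qquad S_n=\frac{\kappa(S_{n-2}+S_{n-1})S_{n-1}}{1-T_{n-1}-T_n}\quad(n\ge2).$$
The hypotheses of [3] serve to make this sequence increasing and convergent, say to $T^\star$.

Whenever that happens, (2.3) and the edges $\xi_n\gamma_n$ give $s_n\le S_n$ and $t_n\le T_n$ by induction. Hence (H) holds, $t^\star\le T^\star$ and $e_n\le T^\star-T_n$. The comparison remains valid if $\ell_0$ replaces $\ell$ in $S_1$. It also remains valid if $\ell$ is computed on a smaller set containing $\overline U(x_0,\mu T^\star)$, since (2.9) is used only along the iterates and the segments joining them.

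In all these cases $S_1\ge h^2$, $S_2\ge\kappa h^3$ and $1>S_3\ge\kappa^3h^6$. Thus these sequences require $h<\sqrt{\ell_0/\ell}$, whereas Corollary 2.7 allows $h=3/20$ for every $\ell$.

For the data $\ell=1$, $\eta=0.18$, $c=0.185$, which [3] treats with $\ell_0=0.1$, condition (1.8) holds for all $\ell_0\le0.64$. For scalar equations, Theorem 2.8 extends this to $\ell_0\le0.94$.

**Remark 2.10.** Corollary 2.7 fails without (1.7). Take $\ell_0=1$, $c=0$, $\eta=0.15$, $x_0=0$, and $F(x)=x-x^2-0.15$ for $x\le3/17$. Difference quotients give
$$x_1=0.15,\qquad x_2=3/17,\qquad x_3=x_2-F(x_2)/D,\qquad D=1-x_1-x_2.$$
Since $1<2D<1+2x_2$, we can continue $F$ smoothly so that $|F'(x)-1|\le2|x|$ and its mean slope on $[x_2,x_3]$ is $2D$. Then $F(x_3)=-F(x_2)\ne0$.

Let $\delta F$ equal $D$ at $(x_2,x_3)$ and $(x_3,x_2)$, and let it be the usual divided difference elsewhere. On $[-1,1]$, conditions (1.5) and (1.8) hold, and (1.3) holds with a finite $\ell$. Yet the iterates alternate between $x_2$ and $x_3$.

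Finally, here is an integral equation to which Corollary 2.7 applies.

**Example 2.11.** Let $\mathcal X=\mathcal Y=C[0,1]$, and let $k\ge0$ be a continuous kernel with $\max_s\int_0^1k(s,t)\,dt=1$. For $\omega>0$, define
$$F(x)(s)=x(s)-0.14-\int_0^1k(s,t)\,\varphi(x(t))\,dt,\qquad\varphi(v)=\int_0^v2\tau\sin(\omega\tau)\,d\tau.$$
Take $\delta F(x,y)=\int_0^1F'(y+t(x-y))\,dt$, $x_0=0$ and $x_{-1}=0.01$.

Then $\|\delta F(x,y)-I\|\le\|x\|+\|y\|$. We may therefore use $\ell_0=1/0.99$, $\eta=0.14/0.99$ and $c=0.01$, which give $h=0.14/0.98^2<0.146$. By Corollary 2.7, the Secant method converges for every $\omega$, with R–order at least $(1+\sqrt5)/2$.

Testing (1.3) on constant functions shows that, on any fixed ball about $x_0$, the least admissible $\ell$ tends to infinity with $\omega$. So the majorizing sequences of Remark 2.9, built from these constants, fail for all large $\omega$.
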